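# Meta-Stipend: Beyond a Known Number of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in a changing environment, when the contexts form an arbitrary sequence fixed in advance and the amount of change is unknown. We introduce Meta-Stipend, a black-box procedure that treats learning agents as arms and adds their regret bounds to their rewards. Given an agent with a high-probability regret bound $C\sqrt n$, it has regret $\widetilde O(C\sqrt{ST})$ against comparators made of $S$ pieces, simultaneously for all $S$. With regression-based agents, this answers, for oblivious contexts, a question left open by Wei and Luo (2021). With adversarial agents, it gives, to our knowledge, the first nearly optimal switching regret without knowledge of $S$ for bandits with expert advice and for linear bandits on general compact action sets.

## 1 Introduction

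In this paper, we study a learner that interacts for $T$ rounds with an environment whose reward function changes over time. At each round, it sees a context, acts, and observes only the reward of its action. The contexts are chosen before the interaction starts and are otherwise arbitrary. The learner is told neither how often nor by how much the reward function changes. Our aim is to recover the regret that would be achievable if these quantities were known.

For identically distributed contexts, this was achieved by Wei and Luo (2021). Their method restarts a base algorithm when the observed rewards become inconsistent with an optimistic estimate of the optimal value. With arbitrary contexts, the optimal value moves from round to round even if the reward function is fixed, and the test loses its meaning. They sketch a remedy for linear models based on confidence sets. They leave open the general case, in which algorithms such as SquareCB (Foster and Rakhlin, 2020) maintain no confidence set.

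Our starting point is an idea of Arsenyan and Dalalyan (2026). Their meta-learner picks an agent before the context is revealed, and evaluates it by adding the agent's regret bound to its observed rewards. The sum is optimistic even if the agent is not. The only requirement on the agent is that its bound hold with high probability at adaptively chosen visit counts.

We propose a method, called Meta-Stipend, in which this correction is paid at every round as a small stipend. An agent accumulates its stipend together with its gains over a reference learner, and is selected with probability proportional to the total. It therefore cannot lose more than it has been given. Because the stipend covers its learning loss, its total grows geometrically on any interval where the reference learner can be beaten. No estimate of the optimal value is needed.

We first prove a general guarantee for this procedure and then consider two choices of agents. The first consists of adversarial bandit algorithms. With $K$ actions and $N$ policies, the regret against the best sequence of policies with $S$ pieces is $\widetilde O(\sqrt{SKT\log N})$, for all $S$ at once. The second consists of regression-based algorithms. Here the dynamic regret has the optimal orders $\sqrt{ST}$ and $\sqrt T+\Delta^{1/3}T^{2/3}$, up to logarithmic factors, where $\Delta$ is the total drift. Neither $S$ nor $\Delta$ counts changes of the context.

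Section 2 reviews earlier work, and Section 3 describes the problem. Section 4 contains the procedure and its analysis. The two choices of agents are treated in Sections 5 and 6, with proofs in the appendices.

**Notation.** We write $[n]:=\{1,\dots,n\}$. An interval is a set of consecutive rounds. The horizon $T\geqslant2$ and the confidence parameter $\delta\in(0,1)$ are known, and

$$\ell:=1+\lfloor\log_2T\rfloor,\qquad L:=16+4\log(T/\delta),\qquad \mathcal E:=\{2^{-j}:0\leqslant j<\ell\}.$$

Note that $\ell\leqslant L$. The symbol $\widetilde O$ hides absolute constants and powers of $L$. We write $\mathbb E_t$ for the expectation given everything that precedes round $t$. All functions and selections are assumed measurable.

## 2 Related Work

Optimal dynamic regret without prior knowledge was obtained by Auer et al. (2019) for multi-armed bandits and by Chen et al. (2019) for contextual bandits. Wei and Luo (2021) turned these results into a reduction, and Wang (2022) gave a reduction from high-probability regret bounds for bandit optimization. Where these works allow contexts, a change in their distribution counts as non-stationarity, so the bounds are vacuous for arbitrary sequences.

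For linear bandits with changing action sets, Hu et al. (2026) treat the drift within a block as misspecification, as we do in Section 6. The right block length for such restart schemes depends on the drift. Learning it by the bandit-over-bandit method of Cheung et al. (2019) adds a term of order $T^{3/4}$.

For adversarial rewards, switching regret with known $S$ was studied by Auer et al. (2002) and, for linear bandits, by Luo et al. (2022). Marinov and Zimmert (2021) showed that adaptation to $S$ is impossible against an adaptive adversary. Against an oblivious one, Rumi et al. (2026) obtain it for unconstrained linear bandits and Zhang (2026) for multi-armed bandits; see also Qian and Wei (2026).

Zhang's result is the closest to ours, and our overall plan follows it: a main learner is tuned to a guess of $S$, randomized subroutines look for local improvements, and the guess is increased once they have earned enough. Our contribution is to carry out this plan for arbitrary agents that share no loss estimates, and with high probability.

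Regret bounds also serve as confidence widths in Cutkosky et al. (2020) and Arora et al. (2021). Corrections that compensate rarely selected learners appear in Agarwal et al. (2017), Foster et al. (2020) and Luo et al. (2022). We borrow three further devices: one copy of an agent per dyadic sampling rate (Jin et al., 2023), dyadic covers of the time axis (Daniely et al., 2015), and uniform mixing of weights (Herbster and Warmuth, 1998).

## 3 A Non-Stationary Learning Problem

Let $\Pi$ be a set of policies. An environment is a sequence of probability kernels $P_1,\dots,P_T$, fixed in advance and unknown to the learner. In a contextual bandit, a policy maps contexts to distributions over actions. The context of round $t$ is then part of $P_t$, and the observation contains the context and the action.

> At each round $t=1,\dots,T$:
> 1. The learner chooses a policy $\pi_t\in\Pi$.
> 2. Given the past and $\pi_t$, a reward $R_t\in[0,1]$ and an observation $O_t$ are drawn from $P_t(\cdot\mid\pi_t)$ and revealed.

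We denote by $f_t(\pi)$ the mean reward of $\pi$ at round $t$.

**Regret definition.** For a deterministic sequence $\mathbf u\in[0,1]^T$, set

$$\mathcal R(\mathbf u):=\sum_{t=1}^T(u_t-R_t).$$

The choice $u_t=\sup_\pi f_t(\pi)$ gives the dynamic regret. The choice $u_t=f_t(\pi_t^\star)$, with $(\pi^\star_t)$ piecewise constant, gives the switching regret.

**Comparison with adaptive contexts.** The following example, in the spirit of Marinov and Zimmert (2021), explains why the contexts are fixed in advance. There are two actions. In the first context, action 1 pays $1/2$ and action 2 pays a Bernoulli reward with mean $\theta$. In the second context, both pay $1/2$. Split time into $S$ equal blocks. In each block, show the first context until action 2 has been played once, and the second context afterwards.

The observations have the same law whether $\theta=3/8$ throughout, or $\theta$ is drawn uniformly from $\{0,3/4\}$ independently for each block. Let $n$ be the expected number of blocks in which action 2 is played. The expected dynamic regret is $n/8$ in the first case and at least $(S-n)T/(8S)$ in the second. It is thus at least $S/16$ with no change, or at least $T/16$ with $S$ pieces. For $S$ of order $T^{3/4}$, this rules out the rate $\sqrt{ST}$.

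## 4 Proposed Method and Regret Guarantee

### 4.1 Assumption on the agents

An *agent* maps its own history to a distribution over policies. When it is *called*, a policy drawn from this distribution is played. The outcome may be appended to its history or discarded, and a call of the first kind is a *visit*. A *visiting rule* decides whether a round is a visit before the policy is drawn, using the whole past and external randomness. We denote the visit times by $\tau_1<\tau_2<\cdots$.

It is convenient to express regret bounds through affine functions of the visit count.

**Assumption (MS).** *We are given agents $(\mathsf A_\varepsilon)_{\varepsilon\in\mathcal E}$ and a known function $D$ on $\mathcal E$ such that $\varepsilon\mapsto\varepsilon D(\varepsilon)$ is nonincreasing and bounded below by $L$.*

We call $\varepsilon$ the *slope* of $\mathsf A_\varepsilon$. A sequence $\mathbf u$ is *$\varepsilon$-attainable* on an interval $I$ if the following holds for every $\varepsilon'\in\mathcal E$ with $\varepsilon'\geqslant\varepsilon$ and every visiting rule confined to $I$. With probability at least $1-e^{-L}$, a fresh copy of $\mathsf A_{\varepsilon'}$ satisfies

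$$\sum_{j=1}^n(u_{\tau_j}-R_{\tau_j})\leqslant\varepsilon'n+D(\varepsilon')\qquad\text{at all visit counts }n.\tag{1}$$

This is the analogue of condition (ALL) of Arsenyan and Dalalyan (2026). Attainability passes to subintervals and to larger slopes, and it always holds on a single round.

Let $S_\varepsilon(\mathbf u)$ be the smallest size of a partition of $[T]$ into intervals on which $\mathbf u$ is $\varepsilon$-attainable. Define

$$\varepsilon^\star(\mathbf u):=\min\{\varepsilon\in\mathcal E:\ S_\varepsilon(\mathbf u)D(\varepsilon)\leqslant\varepsilon T\},$$

with $\varepsilon^\star(\mathbf u):=1$ if the set is empty. The learner knows neither of these quantities.

### 4.2 The Meta-Stipend selection rule

The procedure works with the slopes in

$$\mathcal E_0:=\{\varepsilon\in\mathcal E:\ D(\varepsilon)\leqslant\varepsilon T,\ \varepsilon\leqslant1/(16L)\},$$

which are consecutive powers of two. If $\mathcal E_0$ is empty, the learner plays arbitrarily.

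A *team* of slope $\varepsilon\in\mathcal E_0$ consists of a fresh copy of $\mathsf A_{\varepsilon'}$ for each $\varepsilon'\in\mathcal E$ with $\varepsilon'\geqslant\varepsilon$. It holds a *share* $w_t$, which is its probability of being selected at round $t$. Let $q_t$ be the largest power of two not exceeding $w_t$. The member *on duty* is the one with slope $\min\{1,\varepsilon/q_t\}$. When the team is selected, this member is called, and a coin tossed beforehand makes the call a visit with probability $q_t/w_t$.

Let $\chi_t$ be the indicator that the team is selected. After every round in which the team is present, its share becomes

$$w_{t+1}:=w_t+\frac{\chi_tR_t-w_tV_t+8\varepsilon}{D(\varepsilon)},\tag{2}$$

where $V_t\in[0,3]$ is a reference reward specified below. The term $8\varepsilon$ is the stipend.

Time is divided into phases, each with a *level* $\rho\in\mathcal E_0$. The first level is $\min\mathcal E_0$. For a phase starting at round $s$, the *dyadic intervals* are the sets $\{s+k2^j,\dots,s+(k+1)2^j-1\}$ contained in $[s,T]$. There are at most $2T$ of them, and every subinterval of $[s,T]$ is a disjoint union of at most $2\ell$ of them.

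> **Meta-Stipend: a phase of level $\rho$ starting at round $s$.**
>
> 1. *Residents.* Keep $\ell$ teams of slope $\rho$, indexed by $0\leqslant j<\ell$, with initial shares $w_{s,j}=1/(2\ell)$. Every $2^j$ rounds, resident $j$ is replaced by a fresh team that inherits its share.
> 2. *Challengers.* For each $\varepsilon\in\mathcal E_0$ with $\varepsilon>\rho$ and each dyadic interval $I$ with $\varepsilon|I|\leqslant\rho T$, hire a team of slope $\varepsilon$, independently with probability $\rho/\varepsilon$. It enters at the start of $I$ with share $64\varepsilon/D(\varepsilon)$ and leaves at the end of $I$.
> 3. *Selection.* At each round, select at most one team, each with probability equal to its share. If none is selected, draw $j$ with probability $2w_{t,j}$, call the member on duty of resident $j$, and discard the outcome.
> 4. *Update.* Let $\xi_t$ indicate that a resident was selected. Apply (2) with $V_t=2\xi_tR_t$ for challengers and $V_t=2\xi_tR_t+16\ell\rho$ for residents.
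> 5. *Prizes.* A challenger whose updated share exceeds $1/(2L^2)$ leaves at once and wins a prize $D(\varepsilon)/(2L^2)$. Let $W_t$ be the total of the prizes won in this phase through round $t$.
> 6. *Stopping.* Once $W_t\geqslant480L^2\rho T$, dismiss all teams and start a phase of level $2\rho$.

We check that the procedure is well defined. For a team of slope $\varepsilon$, put $\eta:=1/D(\varepsilon)$ and $\underline w:=64\eta\varepsilon$. Then $\eta\leqslant\varepsilon/L\leqslant1/(16L^2)$, so $\underline w\leqslant\min\{\varepsilon,1/(2L^2)\}$. Since $w_{t+1}\geqslant(1-3\eta)w_t+8\eta\varepsilon$, induction gives $w_t\geqslant\underline w$ for every team.

The numerators in (2) sum over the residents to $\xi_tR_t-V_t/2+8\ell\rho=0$, so their shares always add up to $1/2$. At most $\ell^2$ challengers are present at a time, so their shares add up to at most $1/2$. A phase of level $\max\mathcal E_0$ has no challengers and never stops. Each round requires one call and $O(\ell^2)$ updates of shares.

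### 4.3 The regret bound

**Theorem 1.** *Suppose that Assumption (MS) holds. For every environment and every $\mathbf u\in[0,1]^T$, with probability at least $1-\delta/T$, Meta-Stipend satisfies*

$$\mathcal R(\mathbf u)\leqslant3\cdot10^4\,L^7\,\varepsilon^\star(\mathbf u)\,T.$$

The proof uses four lemmas and the following standard inequality. If $(Z_t)$ is adapted, $\lambda,x>0$ and $\lambda|Z_t|\leqslant1$, then with probability at least $1-e^{-x}$, for all $n$,

$$\sum_{t\leqslant n}\mathbb E_tZ_t\leqslant\sum_{t\leqslant n}Z_t+\lambda\sum_{t\leqslant n}\mathbb E_tZ_t^2+\frac x\lambda.\tag{3}$$

It follows from $e^{-z}\leqslant1-z+z^2$ on $[-1,1]$ and Ville's inequality.

The first lemma says that the reference reward cannot lag far behind an attainable sequence while a team is present.

**Lemma 1.** *Let $\mathbf u$ be $\varepsilon$-attainable on $I$, and consider a team of slope $\varepsilon$ that enters at the first round $a$ of $I$. With probability at least $1-2\ell e^{-L}$, for every $n\in I$ at which the team is present,*

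$$\sum_{t=a}^n(u_t-\mathbb E_tV_t)\leqslant7LD(\varepsilon).$$

**Proof.** Let $m_t$ be the conditional mean reward of a call to the member on duty at round $t$, and define the corrected reward

$$U_t:=m_t+4\varepsilon/w_t.$$

*Step 1: the corrected reward is optimistic.* Fix a member of slope $\varepsilon'<1$. It is on duty exactly when $q_t=q:=\varepsilon/\varepsilon'$, and it is then visited with probability $q$. Set $Z_t:=u_t-R_t-\varepsilon'$ at its visits and $Z_t:=0$ otherwise. When it is on duty,

$$\mathbb E_tZ_t=q(u_t-m_t-\varepsilon'),\qquad\mathbb E_tZ_t^2\leqslant4q.$$

By (1), all partial sums of $Z_t$ are at most $D(\varepsilon')$. Apply (3) with $\lambda=\varepsilon'/4$ and $x=L$. With probability at least $1-2e^{-L}$, for all $n$, the sum over its rounds on duty up to $n$ satisfies

$$\sum(u_t-m_t-2\varepsilon')\leqslant\frac{D(\varepsilon')+4L/\varepsilon'}q\leqslant\frac{5\varepsilon'D(\varepsilon')}\varepsilon\leqslant5D(\varepsilon).$$

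On these rounds $2\varepsilon'\leqslant4\varepsilon/w_t$, because $q_t>w_t/2$. When the member of slope $1$ is on duty, we have $w_t<2\varepsilon$ and hence $U_t\geqslant u_t$. There are at most $\ell-1$ other members, so

$$\sum_{t=a}^n(u_t-U_t)\leqslant5LD(\varepsilon).\tag{4}$$

*Step 2: the share grows with the corrected reward.* Write $w_{t+1}=w_t(1+X_t)$, where

$$X_t=\eta\Big(\frac{\chi_tR_t+8\varepsilon}{w_t}-V_t\Big)\geqslant-\frac12.$$

We have $\mathbb E_tX_t=\eta(m_t+8\varepsilon/w_t-\mathbb E_tV_t)$. Using $8\varepsilon\leqslant1/2$, $w_t\geqslant64\eta\varepsilon$ and $\eta\leqslant\varepsilon/16$, we also get

$$2\mathbb E_tX_t^2\leqslant2\eta^2\Big(\frac2{w_t}+\frac{64\varepsilon^2}{w_t^2}+9\Big)\leqslant\eta\,\frac{22\eta+2\varepsilon}{w_t}\leqslant\frac{4\eta\varepsilon}{w_t}.$$

Since $(1+x)^{-1}\leqslant1-x+2x^2$ for $x\geqslant-1/2$, it follows that

$$\mathbb E_t[w_t/w_{t+1}]\leqslant\exp\big(-\eta(U_t-\mathbb E_tV_t)\big).$$

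Hence $(w_a/w_{n+1})\exp\big(\eta\sum_{t=a}^n(U_t-\mathbb E_tV_t)\big)$, stopped when the team leaves, is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$. Moreover, $w_{n+1}\leqslant1$ and $1/w_a\leqslant D(\varepsilon)/(64\varepsilon)\leqslant T$. Therefore

$$\sum_{t=a}^n(U_t-\mathbb E_tV_t)\leqslant(L+\log T)D(\varepsilon)\leqslant2LD(\varepsilon).$$

Adding (4) proves the lemma. ∎

For the next three lemmas, fix a phase of level $\rho$ and condition on the history before its first round $s$. For the analysis, we draw all its hiring coins at the outset and continue it until round $T$, ignoring the stopping rule. We denote by $\sigma\leqslant T$ the round at which it actually ends. Put

$$b_t:=\mathbb E_t[2\xi_tR_t]\in[0,1].$$

This is the mean reward obtained by calling resident $j$ with probability $2w_{t,j}$.

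The second lemma shows that the challengers cost little and that their prizes correspond to rewards actually collected.

**Lemma 2.** *With probability at least $1-2e^{-L}$,*

$$\sum_{t=s}^\sigma(b_t-R_t)\leqslant145L^2\rho T-W_\sigma.$$

**Proof.** Let $Y_t$ be the sum of $\chi_tR_t-w_tV_t$ over the challengers present at round $t$, and let $\omega_t\leqslant1/2$ be their total share. Then

$$R_t-Y_t=R_t\mathbf 1\{\text{no challenger is selected}\}+2\omega_t\xi_tR_t.$$

This variable lies in $[0,2]$ and has conditional mean $(1-\omega_t)b_t+\omega_tb_t=b_t$. Apply (3) with $\lambda=\rho$ and $x=L$. Since $L/\rho\leqslant D(\rho)\leqslant\rho T$, we obtain

$$\sum_{t=s}^\sigma(b_t-R_t)\leqslant5\rho T-\sum_{t=s}^\sigma Y_t.$$

Now sum (2) over the rounds up to $\sigma$ in which a given challenger $(\varepsilon,I)$ is present. Its contribution to $\sum Y_t$ is at least $D(\varepsilon)$ times its last updated share, minus $64\varepsilon+8\varepsilon|I|$. The first term is nonnegative, and it exceeds the prize if one was won. Hence

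$$\sum_{t=s}^\sigma Y_t\geqslant W_\sigma-72\rho TH,\qquad H:=\sum_{(\varepsilon,I)\text{ hired}}\frac{\varepsilon|I|}{\rho T}.$$

The variable $H$ is a sum of independent terms in $[0,1]$. Each choice of a slope and an interval length contributes at most $1$ to its mean, so $\mathbb Ee^H\leqslant e^{(e-1)L^2}$. With probability at least $1-e^{-L}$, we thus have $H\leqslant(e-1)L^2+L\leqslant2L^2$. The claim follows. ∎

From now on, write $\varepsilon^\star:=\varepsilon^\star(\mathbf u)$ and suppose that $\varepsilon^\star\in\mathcal E_0$. Fix a partition of $[T]$ into $S$ intervals, called *pieces*, on which $\mathbf u$ is $\varepsilon^\star$-attainable, with $SD(\varepsilon^\star)\leqslant\varepsilon^\star T$. If the level is high enough, the residents track $\mathbf u$.

**Lemma 3.** *If $\rho\geqslant\varepsilon^\star$, then with probability at least $1-4T\ell e^{-L}$,*

$$\sum_{t=s}^\sigma(u_t-b_t)\leqslant15L^2\rho T.$$

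**Proof.** Every dyadic interval $I$ is the lifetime of a resident team. Lemma 1 and a union bound give $\sum_{t\in I}(u_t-b_t-16\ell\rho)\leqslant7LD(\rho)$ for all dyadic intervals contained in a piece. The interval $[s,\sigma]$ is a disjoint union of at most $2\ell S$ of these. Since $SD(\rho)\leqslant SD(\varepsilon^\star)\leqslant\rho T$, the sum is at most $(16L+14L^2)\rho T\leqslant15L^2\rho T$. ∎

If the level is too low, the residents may perform poorly, but then the phase ends early.

**Lemma 4.** *If $\rho<\varepsilon^\star$, then with probability at least $1-(4T\ell+1)e^{-L}$,*

$$\sum_{t=s}^\sigma(u_t-b_t)\leqslant29000\,L^6\varepsilon^\star T.$$

**Proof.** Write $D:=D(\varepsilon^\star)$ and $p:=\rho/\varepsilon^\star$. Note that $1/p$ is an integer and that $D\leqslant D(\rho)\leqslant\rho T$.

*Step 1: independence.* Consider the shares of the residents together with the histories of their members. At round $t$, resident $j$ is selected with probability $w_{t,j}$. With the remaining probability $1/2$, this state changes deterministically, whichever agent acts. Its conditional transition law therefore depends only on its current value and on the fixed kernel $P_t$. Since $b_t$ is a function of this state and of $P_t$, the whole sequence $(b_t)_{s\leqslant t\leqslant T}$ is independent of the hiring coins.

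*Step 2: witnesses.* Scan the intersection of each piece with $[s,T]$ from left to right. Close the current block as soon as its sum of $u_t-b_t$ exceeds $14L^2D$, and start a new one. This leaves at most $S$ unclosed blocks. Every initial part of every block has sum at most $14L^2D+1\leqslant15L^2D$.

A closed block is a disjoint union of at most $2\ell$ dyadic intervals, so one of them satisfies

$$\sum_{t\in I}(u_t-b_t)>7LD.\tag{5}$$

Choose one by a fixed rule and call it the *witness* of the block. The witnesses are disjoint and are determined by $(b_t)$. Fewer than $1/p$ of them are longer than $pT$. Each of the others, which we call *short*, is eligible for a challenger of slope $\varepsilon^\star$.

*Step 3: counting prizes.* With probability at least $1-4T\ell e^{-L}$, Lemma 1 holds for all challengers of slope $\varepsilon^\star$ whose intervals lie within a piece. Recall that $\mathbb E_tV_t=b_t$ for challengers. By (5), such a challenger hired on a witness cannot be present throughout it, so it wins its prize.

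Set $M:=\lceil960L^4\rho T/D\rceil$ and $N:=2M/p$. Any $M$ of these prizes are enough to stop the phase. Condition on $(b_t)$ and suppose that there are at least $N$ short witnesses. By Step 1, the number of hires of slope $\varepsilon^\star$ on the first $N$ of them is binomial with mean $2M$. It is smaller than $M$ with probability at most $e^{-M/4}\leqslant e^{-L}$.

Outside the two exceptional events, either there are fewer than $N$ short witnesses, or the phase stops by the end of the $N$th. In both cases, the number of closed blocks that meet $[s,\sigma]$ is at most

$$N+1/p=(2M+1)/p\leqslant1923L^4\varepsilon^\star T/D.$$

The sum in the statement is thus at most $15L^2(1923L^4\varepsilon^\star T+SD)\leqslant29000L^6\varepsilon^\star T$. ∎

**Proof of Theorem 1.** If $\varepsilon^\star>1/(16L)$, the bound exceeds $T$. Otherwise $\varepsilon^\star\in\mathcal E_0$. There are at most $\ell$ phases, so Lemmas 2–4 hold for all of them except with probability $5T\ell^2e^{-L}\leqslant\delta/T$. We work on this event.

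By Lemmas 2 and 4, each of the at most $\ell-1$ phases of level below $\varepsilon^\star$ contributes at most $3\cdot10^4L^6\varepsilon^\star T$ to $\mathcal R(\mathbf u)$.

By Lemmas 2 and 3, a phase of level $\rho\geqslant\varepsilon^\star$ contributes at most $160L^2\rho T-W_\sigma$. If another phase follows it, this is at most $-320L^2\rho T$, which cancels the largest possible contribution of a phase of level $2\rho$. If there are two or more phases of level at least $\varepsilon^\star$, their total contribution is therefore nonpositive. If there is exactly one, its level is $\varepsilon^\star$ and it contributes at most $160L^2\varepsilon^\star T$. Summing over the phases proves the theorem. ∎

To illustrate the theorem, take a single agent whose regret against any fixed comparator is at most $Cn^a$, at all visit counts, with probability at least $1-e^{-L}$. Suppose that $a\in[1/2,1)$ and $C\geqslant\sqrt L$. We may use it as $\mathsf A_\varepsilon$ for every $\varepsilon$, with $D(\varepsilon)=C(C/\varepsilon)^{a/(1-a)}$. For a comparator with $S$ pieces, $\varepsilon^\star\leqslant2C(S/T)^{1-a}$, and so

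$$\mathcal R(\mathbf u)=\widetilde O(CS^{1-a}T^a).$$

Up to logarithmic factors, this is the worst-case bound obtained by restarting the agent at the true change points.

## 5 Adversarial Bandit Agents

We now consider a class of kernels and a set $\Pi_0\subseteq\Pi$ of comparator policies. The switching regret is

$$\mathcal R_S:=\max_{(\pi^\star_t)}\sum_{t=1}^T\big(f_t(\pi^\star_t)-R_t\big),$$

where the maximum, assumed attained, is over sequences in $\Pi_0$ with at most $S$ constant pieces.

**Assumption (ADV).** *The class contains a kernel that gives the same constant reward to every policy. There is a known $C\geqslant\sqrt L$ such that, for every $n\leqslant T$, some algorithm has the following property. Against any adaptive choice of $n$ kernels from the class, and for each $\pi\in\Pi_0$, its regret with respect to $\pi$ is at most $C\sqrt n$ with probability at least $1-e^{-L}/T$.*

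**Theorem 2.** *Under Assumption (ADV), there are agents for which Meta-Stipend satisfies the following on every fixed sequence of kernels from the class. With probability at least $1-\delta$, simultaneously for all $S\in[T]$,*

$$\mathcal R_S\leqslant9\cdot10^4\,L^7\,C\sqrt{ST}.$$

The proof is in Appendix A.

Consider first a contextual bandit with $K$ actions, $N\geqslant2$ policies, and arbitrary contexts and rewards. After the uniform policy is added to the class, Exp4.P has regret at most $6\sqrt{Kn\log((N+1)/\alpha)}$ with probability at least $1-\alpha$ (Beygelzimer et al., 2011, Theorem 2). Theorem 2 then gives

$$\mathcal R_S=\widetilde O\big(\sqrt{SKT\log N}\big)\qquad\text{for all }S.$$

Random contexts and rewards that do not depend on the learner can be conditioned on. The same bound therefore controls dynamic regret in terms of the number of changes of the best policy, however often the distribution changes. For multi-armed bandits, guarantees of this kind are due to Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023).

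Consider next linear bandits with bounded losses on a compact subset of $\mathbb R^d$. Zimmert and Lattimore (2022) prove a high-probability bound of order $d\sqrt n$, up to logarithmic factors, against adaptive adversaries. We obtain $\mathcal R_S=\widetilde O(d\sqrt{ST})$ for all $S$.

In the regime where they are nontrivial, both rates are minimax optimal up to logarithmic factors, even among algorithms that know $S$. This follows by concatenating $S$ independent copies of the hard instances of Agarwal et al. (2012) and Dani et al. (2008), respectively.

## 6 Regression-Based Agents

We now turn to the question of Wei and Luo (2021). A context $c$ specifies a compact action set $\mathfrak X(c)\subset\mathbb R^m$. At round $t$, the action $\mathbf x\in\mathfrak X(c_t)$ has mean reward $\langle g_t(c_t),\mathbf x\rangle$, where $g_t$ belongs to a known class $\mathcal G$. The sequences $(c_t)$ and $(g_t)$ are arbitrary and fixed in advance.

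Taking the canonical basis as the action set gives the model of Foster and Rakhlin (2020) with $m$ actions. Taking constant functions $g$ gives linear bandits with changing action sets. Define

$$S:=1+\sum_{t=2}^T\mathbf 1\{g_t\neq g_{t-1}\},\qquad\Delta:=\sum_{t=2}^T\ \sup_{c,\ \mathbf x\in\mathfrak X(c)}|\langle g_t(c)-g_{t-1}(c),\mathbf x\rangle|,$$

and let $u_t^\star:=\max_{\mathbf x\in\mathfrak X(c_t)}\langle g_t(c_t),\mathbf x\rangle$.

**Assumption (REG).** *An online regression oracle outputs a vector $\widehat{\boldsymbol\theta}_j$ from the past data and the context $c_j$. Its predictions $\langle\widehat{\boldsymbol\theta}_j,\mathbf x\rangle$, and those of every $g\in\mathcal G$, lie in $[-1,1]$. For a known $Q\geqslant1$, every data sequence of length $n\leqslant T$ and every $g\in\mathcal G$,*

$$\sum_{j=1}^n\Big[\big(\langle\widehat{\boldsymbol\theta}_j,\mathbf x_j\rangle-r_j\big)^2-\big(\langle g(c_j),\mathbf x_j\rangle-r_j\big)^2\Big]\leqslant Q.$$

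**Theorem 3.** *Under Assumption (REG), there are agents for which Meta-Stipend requests one oracle prediction per round, uses neither $S$ nor $\Delta$, and satisfies, with probability at least $1-\delta$,*

$$\mathcal R(\mathbf u^\star)=\widetilde O\Big(\min\Big\{\sqrt{mQST},\ \sqrt{mQT}+\sqrt m\,(Q\Delta)^{1/3}T^{2/3}\Big\}\Big).$$

The agents and the proof are given in Appendix B.

For a finite class, the exponentially weighted average forecaster has $Q=O(\log|\mathcal G|)$ (Cesa-Bianchi and Lugosi, 2006). With $K$ actions, the first bound becomes $\widetilde O(\sqrt{SKT\log|\mathcal G|})$, which is optimal in the same sense as above. The order $\Delta^{1/3}T^{2/3}$ is unavoidable already without contexts (Besbes et al., 2014).

For linear bandits with actions and parameters in the unit ball of $\mathbb R^d$, the online Newton step has $Q=O(d\log T)$ (Hazan et al., 2007). The regret is then

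$$\widetilde O\Big(\min\big\{d\sqrt{ST},\ d\sqrt T+d^{5/6}\Delta^{1/3}T^{2/3}\big\}\Big),$$

with no term of order $T^{3/4}$. The drift term exceeds the lower bound of Cheung et al. (2019) by a factor $d^{1/6}$, which we do not remove.

## Conclusion

We showed that, against an oblivious environment, a high-probability regret bound for a fixed comparator is enough to compete with changing comparators without knowing how often they change. The regret correction of Arsenyan and Dalalyan (2026), paid as a stipend, takes the place of the optimistic value estimates required by earlier reductions. This allows arbitrary context sequences, regression oracles and adversarial rewards to be handled by one procedure. The numerical constants and the power of the logarithm are large, and we have not tried to optimize them.

## Appendix A. Proof of Theorem 2

Let $\mathsf A_\varepsilon$ run the algorithm of Assumption (ADV) with horizon $n:=\min\{T,\lceil C^2/\varepsilon^2\rceil\}$, restarting it after every $n$ visits. Fix $\pi\in\Pi_0$, a visiting rule and one of these runs, and condition on the past at its start.

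The visiting rule defines a randomized adaptive adversary. Indeed, everything that happens between two visits, including discarded calls, can be simulated from the agent's history and external randomness. Modify this adversary so that it switches permanently to the constant kernel when the visits are exhausted, or when the running regret with respect to $\pi$ exceeds $C\sqrt n$. The regret does not change after the switch. Assumption (ADV) therefore bounds all partial sums of the run by $C\sqrt n$, with probability at least $1-e^{-L}/T$.

There are at most $T$ runs. With probability at least $1-e^{-L}$, the regret after any number $k\leqslant T$ of visits is thus at most

$$\lceil k/n\rceil\,C\sqrt n\leqslant\varepsilon k+2C^2/\varepsilon.$$

Here we used $C\sqrt n\leqslant2C^2/\varepsilon$, and $C/\sqrt n\leqslant\varepsilon$ whenever $n<T$. Hence Assumption (MS) holds with $D(\varepsilon)=2C^2/\varepsilon$, and $(f_t(\pi))_t$ is $\varepsilon$-attainable on every interval, for every $\varepsilon$.

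For each $S$, the maximizing sequence in $\mathcal R_S$ is deterministic. Its sequence $\mathbf u$ of mean rewards satisfies $S_\varepsilon(\mathbf u)\leqslant S$, so $\varepsilon^\star(\mathbf u)\leqslant2\sqrt{2C^2S/T}\leqslant3C\sqrt{S/T}$. Theorem 1 and a union bound over $S\in[T]$ complete the proof. ∎

## Appendix B. Proof of Theorem 3

We use a version of the log-determinant rule of Foster et al. (2020). For a distribution $\nu$ on the current action set, let $\bar{\mathbf x}_\nu$ and $\boldsymbol\Sigma_\nu$ be its mean and its second-moment matrix, restricted to the span of that set. Given the oracle's output $\widehat{\boldsymbol\theta}$, agent $\mathsf A_\varepsilon$ samples its action from a maximizer of

$$\langle\widehat{\boldsymbol\theta},\bar{\mathbf x}_\nu\rangle+\beta\log\det\boldsymbol\Sigma_\nu,\qquad\beta:=\varepsilon/(8m).$$

*Step 1: regret of one visit.* First-order optimality in the direction of a point mass at $\mathbf x$ gives

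$$\langle\widehat{\boldsymbol\theta},\mathbf x-\bar{\mathbf x}_\nu\rangle\leqslant\beta m-\beta z^2,\qquad z:=(\mathbf x^\top\boldsymbol\Sigma_\nu^{-1}\mathbf x)^{1/2}.$$

Let $\boldsymbol\theta:=g_t(c_t)$ and $v:=\int\langle\boldsymbol\theta-\widehat{\boldsymbol\theta},\mathbf x'\rangle^2\,\nu(\mathrm d\mathbf x')$. By the Cauchy–Schwarz inequality, for every action $\mathbf x$,

$$\langle\boldsymbol\theta,\mathbf x-\bar{\mathbf x}_\nu\rangle\leqslant\beta m-\beta z^2+z\sqrt v+\sqrt v\leqslant2\beta m+\frac v{2\beta}=\frac\varepsilon4+\frac{4mv}\varepsilon.\tag{6}$$

*Step 2: prediction error.* Let $I$ be an interval within which the total drift is at most $\zeta:=\varepsilon/(7\sqrt m)$, and let $g$ be the function at its first round. Consider any visiting rule confined to $I$. We index quantities by visits and condition on the information available just before the action is drawn.

At visit $j$, let $\widehat y_j$ and $y_j$ be the predictions of the oracle and of $g$ for the chosen action, and let $v_j$ be the value of $v$. Set $Z_j:=(\widehat y_j-R_{\tau_j})^2-(y_j-R_{\tau_j})^2$. Then $|Z_j|\leqslant4$ and $|Z_j|\leqslant4|\widehat y_j-y_j|$. Since $y_j$ is within $\zeta$ of the mean reward,

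$$\mathbb E_jZ_j\geqslant v_j-\zeta^2,\qquad\mathbb E_jZ_j^2\leqslant32(v_j+\zeta^2).$$

The partial sums of $Z_j$ are at most $Q$. Inequality (3) with $\lambda=1/64$ and $x=2L$ therefore gives, for all $n$,

$$\sum_{j\leqslant n}v_j\leqslant2Q+3\zeta^2n+256L.\tag{7}$$

*Step 3: attainability.* Apply (3) to the rewards, with $\lambda=\varepsilon/2$ and $x=2L$. Their sum falls short of the sum of their conditional means by at most $\varepsilon n/2+4L/\varepsilon$. Combine this with (6), (7) and $12m\zeta^2/\varepsilon\leqslant\varepsilon/4$. With probability at least $1-2e^{-2L}\geqslant1-e^{-L}$, for all $n$,

$$\sum_{j\leqslant n}(u^\star_{\tau_j}-R_{\tau_j})\leqslant\varepsilon n+\frac\kappa\varepsilon,\qquad\kappa:=8m(Q+129L).$$

The condition on the drift remains true when $\varepsilon$ is increased. Thus Assumption (MS) holds with $D(\varepsilon)=\kappa/\varepsilon$, and $\mathbf u^\star$ is $\varepsilon$-attainable on $I$.

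*Step 4: choice of the partition.* Cutting time at the changes of $g_t$, or whenever the accumulated drift would exceed $\zeta$, gives

$$S_\varepsilon(\mathbf u^\star)\leqslant\min\{S,\ 1+7\sqrt m\,\Delta/\varepsilon\}.$$

Consequently,

$$\varepsilon^\star(\mathbf u^\star)\leqslant2\min\Big\{\sqrt{\kappa S/T},\ \sqrt{2\kappa/T}+\big(14\sqrt m\,\kappa\Delta/T\big)^{1/3}\Big\}.$$

Substituting this bound into Theorem 1 proves the result. ∎
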